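\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\hGA}{\mathbf{\Gamma}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\reach}{\mathfrak{reach}}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\RL}{\mathcal R_\Lambda}
\newcommand{\RS}{\mathcal R_\Sigma}
\newcommand{\rG}{\rho_{\rm Gibbs}}

\title{\bf Thermal Baths with Universal and Undecidable Reachable Sets\\ under Full Unitary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which states of an $n$-level quantum system can be prepared, to arbitrary precision, from thermal equilibrium. The resources are full unitary control and one switchable Markovian bath obeying detailed balance at a temperature $0<T<\infty$. Letting $n$ and the rational transition rates vary, we determine all rational affine cross-sections of the closed set of reachable spectra. They are exactly the compact sets whose complement is a recursively enumerable union of rational open boxes. The same holds for the toy model in which permutations replace the unitaries. In particular,
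\begin{itemize}
\item[(i)] there is one fixed system for which approximate reachability of a rational target is undecidable;
\item[(ii)] for each $m$, one fixed system has every compact subset of $[0,1]^m$ as a real affine cross-section.
\end{itemize}
The baths are constructed for this purpose and are not of nearest-neighbour ladder type.
\end{abstract}

\section{INTRODUCTION}

A control task makes sense only if its target can be reached. For closed finite-dimensional quantum systems, Lie theory tells us when this is so. The simplest way to go beyond unitary orbits is to add one heat bath which can be switched on and off. This gives the bilinear control system
\begin{equation}\label{eq:Sigma}
\Sigma:\qquad \dot\rho=-{\rm i}\Big[H_0+\sum\nolimits_j u_j(t)H_j,\rho\Big]-\gamma(t)\hGA(\rho),\qquad \gamma(t)\in\{0,1\},
\end{equation}
where $\hGA$ is a dissipator of Gorini--Kossakowski--Sudarshan--Lindblad form.

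Building on \cite{BWS}, Dirr, vom Ende and Schulte-Herbr\"uggen \cite{DES} studied \eqref{eq:Sigma} through a \emph{toy model} on the probability simplex, in which relaxation alternates with permutations. For their ladder baths at $T=0$ they proved that every state is approximately reachable. For $T>0$ and equidistant levels they bounded the reachable set of the Gibbs vector in the toy model by majorisation. Later work gave enclosures for other initial states and exact solutions of three-level toy models \cite{SED,EMDS}. The reachability problem at finite temperature is stated as open in \cite{EMDS}.

We show that neither an algorithm nor an explicit list of inequalities can solve this problem for all thermal baths, even when the initial state is the Gibbs state. This follows from an exact description of the sets that occur as cross-sections of closed reachable sets.

\section{Thermal Models and Their Toy Models}

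Let $\Delta^{n-1}$ be the probability simplex, $e_i$ the standard basis vectors and $\one$ the all-ones vector. We write $x\prec y$ if $x$ is majorised by $y$, that is, if $x$ is a convex combination of rearrangements of $y$ \cite{MOA}.

A \emph{thermal model} consists of a positive vector $d\in\Delta^{n-1}$ and an irreducible non-negative $n\times n$ matrix $W$ satisfying detailed balance, $W_{ij}d_j=W_{ji}d_i$. It is \emph{rational} if $d$ and $W$ have rational entries. For any given $T\in(0,\infty)$, the state $\rG=\diag(d)$ is the Gibbs state of $H_0=-T\diag(\log d_i)$. The bath acts by
\[
\hGA(\rho)=\sum\nolimits_{i,j}\Big(\tfrac12\big(V_{ij}^\dagger V_{ij}\rho+\rho V_{ij}^\dagger V_{ij}\big)-V_{ij}\rho V_{ij}^\dagger\Big),
\qquad V_{ij}=\sqrt{W_{ij}}\,e_ie_j^\top .
\]
Thus $W_{ij}$ is the rate of jumps from level $j$ to level $i$, and the $V_{ii}$ describe dephasing. Controls in \eqref{eq:Sigma} are piecewise constant, and we adopt the following assumption from \cite{DES}.

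\medskip\noindent
\textbf{Assumption UC+S:} With $\gamma=0$ the system can implement every unitary conjugation, and $\gamma$ is itself a control.
\medskip

On diagonal states the bath acts by $\dot x=-B_0x$, where $B_0=\diag(W^\top\one)-W$. The vector $d$ is the unique attractive fixed point. In the toy model $\Lambda$, the set $\reach_\Lambda(x_0)$ is the orbit of $x_0$ under the semigroup generated by the permutation matrices and by $e^{-tB_0}$, $t\ge0$. The finite-temperature toy models of \cite{DES} correspond to particular tridiagonal $W$. We study
\[
\RL:=\overline{\reach_\Lambda(d)},\qquad
\RS:=\big\{x\in\Delta^{n-1}\,\big|\,\diag(x)\in\overline{\reach_\Sigma(\rG)}\big\}.
\]
By UC+S we have $\RL\subseteq\RS$, and $\overline{\reach_\Sigma(\rG)}$ consists of all states with spectrum in $\RS$. Since every state relaxes to $\rG$, these are also the states that can be approximately prepared from \emph{every} initial state.

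\section{Main Results}

A set $K\subseteq\R^m$ is \emph{effectively closed} if some program lists open boxes with rational corners whose union is $\R^m\setminus K$. A \emph{cross-section} of $\mathcal R\subseteq\R^n$ is a set $\iota^{-1}(\mathcal R)$, where $\iota:\R^m\to\R^n$ is injective and affine. It is \emph{rational} if $\iota$ has rational coefficients.

\begin{thm}\label{thm:1}
Let $K\subset\R^m$ be compact and effectively closed. There are a rational thermal model with all $W_{ij}>0$ and an injective rational affine map $\iota:\R^m\to\R^n$ such that, for every $z\in\R^m$, the following are equivalent:
\begin{itemize}
\item[(i)] $z\in K$;
\item[(ii)] $\iota(z)\in\RL$;
\item[(iii)] $\iota(z)\in\RS$;
\item[(iv)] $\iota(z)\prec x$ for some $x\in\RS$.
\end{itemize}
\end{thm}

Condition (iv) is the cooling version of the problem: it only asks for a state at least as pure as the target. The hypothesis on $K$ cannot be weakened.

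\begin{thm}\label{thm:2}
Given a rational thermal model, one can compute $\RL$ and $\RS$ to any prescribed accuracy in the Hausdorff distance. As the rational thermal model varies, the rational cross-sections of $\RL$ are exactly the compact effectively closed sets, and so are those of $\RS$.
\end{thm}

Suitable choices of $K$ give statements about single systems.

\begin{thm}\label{thm:3}
\textup{(a)} There is a fixed rational thermal model for which each of the following questions about a rational vector $x$ is undecidable: whether $x\in\RL$, whether $x\in\RS$, and whether some element of $\RS$ majorises $x$. For this model, neither $\RL$ nor $\RS$ is definable in any o-minimal expansion of the real field.

\textup{(b)} For every $m$ there is a fixed rational thermal model such that every compact subset of $[0,1]^m$ is a cross-section, not necessarily rational, of both $\RL$ and $\RS$.
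\end{thm}

The real exponential field is o-minimal \cite{Wilkie}. Hence the sets in (a) are not described by any first-order formula built from real constants, polynomials, $\exp$ and $\log$. This excludes finitely many majorisation or thermomajorisation conditions, and also inequalities between R\'enyi entropies of all orders. In contrast, if all Markovian thermal processes are allowed but unitary control is not, population transfers can be checked by finitely many conditions \cite{LK}.

\section{From the Quantum System to the Simplex}

For a doubly stochastic $n\times n$ matrix $\Theta$ put
\begin{equation}\label{eq:L}
L_\Theta:=\Theta^\top W\Theta-\diag\big(\Theta^\top W^\top\one\big).
\end{equation}
For a permutation matrix $\pi$ we have $L_\pi=-\pi^\top B_0\pi$ and $\pi^\top L_\Theta\pi=L_{\Theta\pi}$.

A \emph{relaxed trajectory} is an absolutely continuous curve in $\Delta^{n-1}$ with $\dot x\in\operatorname{conv}_\Theta\{L_\Theta x\}$ almost everywhere. We use three standard facts on differential inclusions \cite{AC}.
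\begin{itemize}
\item Locally uniform limits of relaxed trajectories are relaxed trajectories.
\item One can write $\dot x=\langle L_\Theta\rangle x$, where $\langle\cdot\rangle$ is a weighted average over finitely many $\Theta$, depending measurably on $t$. We say that a property holds \emph{almost always} if, for almost all $t$, it holds for each $\Theta$ of positive weight.
\item A relaxed trajectory which starts at $d$ and averages only over permutation matrices stays in $\RL$ (relaxation theorem).
\end{itemize}

Approximating a point of $\RS$ may take longer and longer times, so we work with an infinite past.

\begin{lemma}\label{lem:history}
Fix $t_*\in\R$ and an order of the $n$ indices. For every $x_*\in\RS$ there is a relaxed trajectory $x:(-\infty,t_*]\to\RS$ such that each $x(t)$ is non-increasing in the given order and $x(t_*)$ is a rearrangement of $x_*$.
\end{lemma}

\begin{proof}
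A solution of \eqref{eq:Sigma} is piecewise analytic. By Rellich's theorem \cite{Kato} we can write it piecewise as $U\diag(x)U^\dagger$, with $U$ and $x$ differentiable and $x$ ordered. Differentiating gives $\dot x=\gamma L_\Theta x$ with $\Theta_{ij}=|U_{ij}|^2$. So the ordered eigenvalues form a relaxed trajectory when parametrised by the \emph{contact time} $\int\gamma\,dt$.

Take solutions from $\rG$ whose endpoints tend to $\diag(x_*)$. Shift their eigenvalue curves so that they end at $t_*$, and extend them by a constant into the past. The Arzel\`a--Ascoli theorem gives the required limit.
\end{proof}

This reduction to eigenvalues is known. It is developed in full in \cite{MEDS}, where coolability and controllability are also treated.

Undecidability is known in several related settings. It holds for quantum control by sequences from a prescribed finite set of channels \cite{WCP,BP} and for products of exponentials of prescribed matrices \cite{OPSW}. In those problems the admissible operations are part of the input and can be tailored to the reduction. Here there is only one dissipator, it obeys detailed balance, and the controller may apply \emph{every} unitary at every moment and pass to limits. The main work is to construct targets which force the controller to give up this freedom.

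Two preparatory ideas come from earlier work. Lemma~\ref{lem:guard} adapts the simulation of counter machines by constant-rate motions with guards \cite{AMP,BH,KKSTT}, rescaled to fit into bounded time as in \cite{BDGORW}. Lemma~\ref{lem:bilinear} uses the classical linearisation by monomials. It collects all guard violations in one variable, much like the controlling counter of \cite{CO}.

\section{Toy Models That Run a Program}\label{sec:construction}

After a rational affine change of coordinates we may assume $K\subseteq[0,1]^m$. We encode $K$ first in a system with guards, then in a bilinear system, and finally in a bath.

\subsection{Paths with Guards}

A \emph{guarded system} is a finite family of modes $(v_a,o_a,Z_a)$, with $v_a\in\mathbb Q^q$, $o_a\in\mathbb Q^m$ and rational subspaces $Z_a\subseteq\R^q$. An \emph{admissible path} solves $\dot\xi=\sum_a u_av_a$ on a compact interval, where the $u_a\ge0$ are integrable and $u_a(t)=0$ for almost all $t$ with $\xi(t)\notin Z_a$. Its \emph{length} is $\sum_a\int u_a$ and its \emph{output} is $\sum_a o_a\int u_a$.

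\begin{lemma}\label{lem:guard}
There are a guarded system and $\xi^*\in\mathbb Q^q$ such that every admissible path from $0$ to $\xi^*$ has its output in $K$, and every $z\in K$ is the output of such a path of length at most $2m+3$.
\end{lemma}

\begin{proof}
\emph{A machine.} Consider non-deterministic machines with registers $\omega=(\omega_0,\omega_1,\dots)\in\R_+^k$ and a finite directed control graph. Each edge $\epsilon$ carries a rational polyhedral cone $\mathcal C_\epsilon\subseteq\R^k_+$ and a rational matrix $M_\epsilon$ with $M_\epsilon\mathcal C_\epsilon\subseteq\R^k_+$. The edge may be taken if $\omega\in\mathcal C_\epsilon$, and it replaces $\omega$ by $M_\epsilon\omega$.

There is such a machine which, started at node $1$ with $\omega=(1,z,0,\dots,0)$ and $z\in[0,1]^m$, has an infinite run if and only if $z\in K$. Indeed, with $\omega_0$ as the unit we can increment a counter, test whether it is zero, and decrement it under the guard $\omega_i\ge\omega_0$. So the machine can compute, one after another, an infinite list of boxes with union $\R^m\setminus K$ \cite{Minsky}. For each box it guesses one of the $2m$ non-strict inequalities that would place $z$ outside the box. This inequality compares two non-negative integer combinations of $1$ and some $z_i$. The machine forms them by repeated addition in two spare registers, compares them by a guard, and clears the two registers. A wrong guess blocks the run.

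We make three changes which do not affect the existence of infinite runs. First, subdivide edges so that there are no loops and at most one edge between any two nodes. Second, add a register which is overwritten at each step by the sum of all registers. Then $M_\epsilon\omega\ne0$ for $0\neq\omega\in\mathcal C_\epsilon$. Third, multiply all $M_\epsilon$ by a small positive rational, so that $\|M_\epsilon\omega\|_1\le\frac12\|\omega\|_1$. This is harmless because the guards are cones.

\emph{The modes.} Add a node $0$ and an edge $0\to1$. Let $\xi$ have one component $\xi_j\in\R^k$ for each node $j$. For each old edge $\epsilon:j\to j'$, choose finitely many rational generators $\omega$ of $\mathcal C_\epsilon$ with $\|\omega\|_1=1$. Each gives a mode with output vector $0$, whose velocity is $-\omega$ at $j$ and $M_\epsilon\omega$ at $j'$. For the new edge, each $o\in\{0,1\}^m$ gives a mode with output vector $o$, whose velocity is $-(1,0,\dots,0)$ at node $0$ and $(1,o,0,\dots,0)$ at node $1$. The guard $Z_a$ of a mode consists of the vectors supported on the two ends of its edge.

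Let $\xi^*$ be $(1,0,\dots,0)$ at node $0$ and zero elsewhere. We prove the assertion for paths from $\xi^*$ to $0$. Reversing time and the signs of all $v_a$ then gives the lemma.

\emph{From runs to paths.} Let $z\in K$. Writing $z$ as a convex combination of vertices of the cube, move to $(1,z,0,\dots,0)$ at node $1$. This has length $1$ and output $z$. Then follow an infinite run, one straight segment per step. A step from $\omega$ has length $\|\omega\|_1$. So the path arrives at $0$ with total length at most $1+2(m+1)$.

\emph{From paths to runs.} Suppose an admissible path ends at $0$, and that at time $t_0$ its only non-zero component is $\xi_j=\omega\in\R_+^k$. Let $t_1>t_0$ be the next zero of $\xi_j$. On $[t_0,t_1)$ only edges incident with $j$ can be used. Let $U_\epsilon(t)$ be the length spent on $\epsilon$ since $t_0$. Once $U_\epsilon>0$, the component at the other end of $\epsilon$ is non-zero, which disables all other edges. Thus $U_\epsilon\dot U_{\epsilon'}=0$ almost everywhere for $\epsilon\ne\epsilon'$, and so $U_\epsilon U_{\epsilon'}\equiv0$.

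Hence just one edge $\epsilon$ is used. It leaves $j$, since incoming edges only increase $\xi_j$. It follows that $\omega\in\mathcal C_\epsilon$, and that $\xi(t_1)$ consists of $M_\epsilon\omega\neq0$ at the next node. For $j=0$ the same argument leads to $(1,z,0,\dots,0)$ at node $1$, where $z\in[0,1]^m$ is the output so far. Iterating gives an infinite run, so $z\in K$. The edge $0\to1$ is never used again, since no mode increases $\xi_0$. So $z$ is the total output.
\end{proof}

\subsection{Removing the Guards}

Add an idle mode $(0,0,\R^q)$ and index the modes by $a\in\mathbb Z_p$. Let $Q_a$ be the orthogonal projection onto $Z_a^\perp$. On the space
\[
\R^r=\R\oplus\R^{q+m}\oplus\R^{q\times q}\oplus\R\ \ni\ y=\big(y_0,(\xi,o),S,\varpi\big)
\]
let $\Omega$ act as $0,1,2,3$ on the four summands, and put
\[
R_ay:=\big(0,\ y_0(v_a,o_a),\ v_a\xi^\top+\xi v_a^\top,\ \operatorname{tr}(Q_aS)\big).
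\]
The matrices $R_a$ are rational and nilpotent, and $[\Omega,R_a]=R_a$. For $\delta,\lambda>0$ define
\begin{equation}\label{eq:A}
A_a:=\Omega+\delta R_a=e^{-\delta R_a}\,\Omega\,e^{\delta R_a},\qquad
y^\circ:=(1,0,0,0),\qquad y_\lambda(z):=\big(1,\lambda(\xi^*,z),\lambda^2\xi^*\xi^{*\top},0\big).
\end{equation}
Note that $y_\lambda(z)$ is an injective affine function of $z$.

\begin{lemma}\label{lem:bilinear}
Consider $\dot y=\sum_a u_aA_ay$, $y(0)=y^\circ$, with integrable $u_a\ge0$.
\begin{itemize}
\item[(a)] If $y(\tau)=y_\lambda(z)$ for some $\tau,\lambda>0$, then $z\in K$.
\item[(b)] If $z\in K$ and $0<\lambda\le\delta(e^\tau-1)/(2m+3)$, then $y(\tau)=y_\lambda(z)$ for some controls with $\sum_a u_a\equiv1$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $U(t)=\int_0^t\sum_a u_a$ and $\tilde u_a=\delta e^{-U}u_a$. Then $\tilde y=e^{-U\Omega}y$ solves $\dot{\tilde y}=\sum_a\tilde u_aR_a\tilde y$. Its components satisfy
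\[
(\dot\xi,\dot o)=\sum\nolimits_a\tilde u_a(v_a,o_a),\qquad S=\xi\xi^\top,\qquad \dot\varpi=\sum\nolimits_a\tilde u_a\|Q_a\xi\|^2 .
\]
The condition $y(\tau)=y_\lambda(z)$ reads $\tilde y(\tau)=y_{\tilde\lambda}(z)$ with $\tilde\lambda=\lambda e^{-U(\tau)}$. It therefore says that the controls $\tilde u_a/\tilde\lambda$ give an admissible path from $0$ to $\xi^*$ with output $z$. This proves (a).

In (b) we need such a path whose length grows at the rate $\delta e^{\tau-t}/\lambda$. Its total length is $\delta(e^\tau-1)/\lambda\ge2m+3$. Pad the path of Lemma~\ref{lem:guard} with the idle mode and reparametrise it.
\end{proof}

\subsection{The Bath}

The construction uses positive parameters $\delta,\theta,\eta,t_*,\lambda$. They are chosen in this order, each sufficiently small given the previous ones. All except $t_*$ are rational.

\medskip\noindent\textbf{Making the modes reversible:}
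Let $Y$ be the $r^2\times r$ matrix with rows $e_i^\top$ and $(e_i\pm e_j)^\top$, $i<j$. Then $Y^\top Y=(2r-1)I$, and $D\mapsto Y^\top DY$ maps the diagonal matrices onto the symmetric ones. So there are positive rational diagonal matrices $D_a$, tending to $I$ as $\delta\to0$, with
\[
Y^\top D_a^{-1}Y=(2r-1)\,e^{\delta R_a^\top}e^{\delta R_a}.
\]
Put $N:=6pr^2+1$, $\beta:=1/(4N)$, $g_0:=\beta(4^{-j})_{j=1}^{r^2}$, and
\[
C_a^f:=YA_a(Y^\top D_a^{-1}Y)^{-1}Y^\top D_a^{-1},\qquad
C_a^h:=\frac{D_ag_0g_0^\top}{g_0^\top D_ag_0}.
\]
Both $C_a^fD_a$ and $C_a^hD_a$ are symmetric, the former by \eqref{eq:A}. Moreover
\begin{equation}\label{eq:intertwine}
C_a^fY=YA_a,\qquad g_0^\top C_a^h=g_0^\top .
\end{equation}

\medskip\noindent\textbf{Blocks:}
The vectors $\one$, $h=(1,2,-3)^\top$ and $f=(5,-4,-1)^\top$ form an orthogonal basis of $\R^3$. Let $\Pi_h$ and $\Pi_f$ be the orthogonal projections onto $h$ and $f$. Split $\R^{N-1}$ into $2p$ blocks $\R^{r^2}\otimes\R^3$, indexed by $b=(a,\sigma)\in\mathbb Z_p\times\mathbb Z_2$, and put
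\[
C:=\bigoplus\nolimits_bC_b,\qquad C_{(a,0)}:=C_a^h\otimes\Pi_h,\qquad C_{(a,1)}:=C_a^h\otimes\Pi_h+\delta\,C_a^f\otimes\Pi_f .
\]
We call the block $(0,0)$ \emph{marked}. Let $g_b\in\R^{N-1}$ equal $g_0\otimes h$ on block $b$ and zero elsewhere, and let $g:=g_{(0,0)}$. The marked entries of $g$ are distinct and non-zero, and twice as many are positive as negative. For $y\in\R^r$, let $\hat y\in\R^{N-1}$ equal $Yy\otimes f$ on the marked block and zero elsewhere. As $\delta\to0$, the matrix $C$ tends to the orthogonal projection $\Pi$ onto the span of the $g_b$.

\medskip\noindent\textbf{Two sectors:}
For $X\in\R^N$ we write $X=(X',X_N)$. Define $w,c\in\Delta^{N-1}$ by
\[
w_N=2\beta,\quad w'\propto\bigoplus\nolimits_{(a,\sigma)}D_a\one\otimes\one,\qquad\qquad
c_N=\beta,\quad c'=\tfrac{1-\beta}{N-1}\one+g+\delta\hat y^\circ ,
\]
and put $P:=w\one^\top+\beta(C\oplus0)$. Then $\one^\top P=\one^\top$, and $P\diag(w)$ is symmetric. Since $(1-2\beta)/(N-1)>4\beta$, the following hold for small $\delta$.
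\begin{itemize}
\item The last row of $P$ is constantly $2\beta$. All other entries of $P$, and all entries of $w'$, exceed $2\beta$.
\item The entries of $c'$ exceed $\beta$. They are ordered as those of $g$, with the same ties.
\end{itemize}
Finally let $n:=2N$ and
\begin{equation}\label{eq:model}
d:=\big((1-\theta)c,\ \theta w\big),\qquad W_0:=c\one^\top\oplus P,\qquad W:=W_0+\eta\,d\one^\top .
\end{equation}
All entries of $W$ are positive and rational, and $W\diag(d)$ is symmetric. So \eqref{eq:model} is a rational thermal model. For this model, \eqref{eq:L} becomes $L_\Theta=\Theta^\top W\Theta-(1+\eta)I$.

We write $x=(x^+,x^-)\in\R^N\times\R^N$ for the \emph{heavy} and the \emph{light} half of a state. The intended control exchanges the two sectors and places the marked block of $x^+$ on a block $b$ of the second sector. The $f$-component of the marked block then follows the system of Lemma~\ref{lem:bilinear}. Its $h$-component records whether the block was kept intact. The light half records that the sectors were exchanged for exactly the time $t_*$.

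\section{Proofs of the Main Results}

\subsection{Reaching the Cross-Section}

Let $\pi_b$ be the permutation which exchanges the two sectors and, in doing so, shifts the blocks of $x^+$ by $b\in\mathbb Z_p\times\mathbb Z_2$. It preserves the positions within each block, the last position of $x^+$, and all positions within $x^-$. Put
\begin{equation}\label{eq:muchi}
\bar\mu(t):=1-\theta-(1-2\theta)e^{-\eta t},\qquad
\chi(t):=\frac{e^{(1+\eta)t}}{1-\theta}\big(1-\bar\mu(t)+\eta\theta\big),\qquad
X(t):=\frac{e^{(1+\eta)t}}{1-\theta}\,x^+(t).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:1}, (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv)]
Let $y(\cdot)$ solve the system of Lemma~\ref{lem:bilinear} with $\sum_au_a\equiv1$. At time $t$, give $\pi_{(a,1)}$ the weight $u_a(\beta\delta t/p)/p$, and give $\pi_{(a,0)}$ the weight which makes the two add up to $1/p$. Consider the resulting relaxed trajectory from $d$. The light half has mass $\bar\mu(t)$ and equals
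\begin{equation}\label{eq:light}
x^-(t)=\bar\mu(t)\,c+\theta e^{-(1+\eta)t}(w-c).
\end{equation}
The heavy half obeys
\begin{equation}\label{eq:heavy}
\dot X_N=2\beta\chi,\qquad \dot X'=\big\langle\chi\,\Xi^\top w'+\beta\,\Xi^\top C\,\Xi X'\big\rangle,
\end{equation}
where $\Xi$ runs through the block shifts.

By the choice of weights, $\bar w:=\langle\Xi^\top w'\rangle$ depends neither on $t$ nor on the $u_a$. Its blocks lie in $\R^{r^2}\otimes\one$, which every $C_b$ annihilates. Let $\bar g$ equal $\frac1p\sum_aC_a^hg_0\otimes h$ on the marked block and zero elsewhere. By \eqref{eq:intertwine}, the solution of \eqref{eq:heavy} is
\begin{equation}\label{eq:solution}
X_N(t)=\beta+2\beta\int_0^t\!\chi,\qquad
X'(t)=c'+\bar w\int_0^t\!\chi+(e^{\beta t}-1)\bar g+\delta(\hat y-\hat y^\circ),
\end{equation}
with $y=y(\beta\delta t/p)$.

For $z\in\R^m$, \emph{define} $\iota(z)$ by \eqref{eq:muchi}, \eqref{eq:light} and \eqref{eq:solution} at $t=t_*$, with $y=y_\lambda(z)$. This map is affine and injective. Its coefficients are rational combinations of $1$, $e^{-\eta t_*}$, $e^{-(1+\eta)t_*}$ and $e^{(\beta-1-\eta)t_*}$. We choose $t_*$ so that $e^{t_*/\ell}$ is rational for a common denominator $\ell$ of $\beta$ and $\eta$. Such $t_*$ can be arbitrarily small, and $\iota$ is then rational.

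Choose $\lambda$ as in Lemma~\ref{lem:bilinear}(b) for $\tau=\beta\delta t_*/p$. Then $\iota(z)\in\RL$ for all $z\in K$. The other two implications are immediate.
\end{proof}

\subsection{Excluding All Other Controls}

The remaining implication needs three lemmas. The first detects any attempt to break up the marked block. Let $\mathcal G_b$ be the set of doubly stochastic matrices on $\R^{N-1}$ which send each standard basis vector of the marked block to the corresponding one of block $b$. Let $\mathcal G:=\bigcup_b\mathcal G_b$.

\begin{lemma}\label{lem:lock}
There is $\varepsilon>0$ such that, for all small $\delta$, all $\chi\in[0,2]$ and all $X'$ with $\|X'-c'\|\le\varepsilon$, the function
\[
\Phi(\Xi):=\chi\,(\Xi g)^\top w'+\beta\big((\Xi g)^\top C\,\Xi X'-g^\top X'\big)
\]
vanishes on $\mathcal G$ and is negative at every other doubly stochastic $\Xi$.
\end{lemma}

\begin{proof}
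For $\Xi\in\mathcal G_b$ we have $\Xi g=g_b$ and $\Xi^\top g_b=g$. Since $g_b^\top w'=0$ and $g_b^\top C=g_b^\top$, we get $\Phi(\Xi)=0$.

As $\delta,\varepsilon\to0$, the Lipschitz constant of $\Phi-\Phi_0$ on the doubly stochastic matrices tends to zero, where
\[
\Phi_0(\Xi):=\beta\big(\|\Pi\,\Xi g\|^2-\|g\|^2\big).
\]
Both functions vanish on $\mathcal G$. So it suffices to show that $-\Phi_0(\Xi)$ is at least a positive constant times the distance from $\Xi$ to $\mathcal G$.

Suppose a permutation $\pi$ satisfies $\|\Pi\pi g\|=\|g\|$. Then $\pi g$ is a linear combination of the $g_b$. Counting non-zero entries gives $\pi g=\pm g_b$ for some $b$, and counting positive entries fixes the sign. As the marked entries of $g$ are distinct and non-zero, $\pi\in\mathcal G_b$. So there is $\varepsilon_0\in(0,\frac12]$ with $\|\Pi\pi g\|\le(1-\varepsilon_0)\|g\|$ for all permutations $\pi\notin\mathcal G$.

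Write $\Xi$ as a convex combination of permutations. Let $\alpha_b$ be the total weight in $\mathcal G_b$, and put $\alpha=\sum_b\alpha_b$ and $\alpha_*=\max_b\alpha_b$. Then
\[
\frac{\|\Pi\,\Xi g\|}{\|g\|}\le\Big(\sum\nolimits_b\alpha_b^2\Big)^{1/2}+(1-\varepsilon_0)(1-\alpha)
\le\frac{\alpha_*+\alpha}2+(1-\varepsilon_0)(1-\alpha)\le1-\varepsilon_0(1-\alpha_*).
\]
The distance from $\Xi$ to $\mathcal G$ is $O(1-\alpha_*)$, which finishes the proof.
\end{proof}

From now on $\delta$ is fixed. The next lemma is a rough enclosure, proved by the tangency argument of \cite[Thm.~3]{DES}. Let $\zeta\in\Delta^{n-1}$ be proportional to $(1,\beta,\dots,\beta^{N-1},0,\dots,0)$.

\begin{lemma}\label{lem:rough}
Every $x\in\RS$ satisfies $x\prec\zeta$.
\end{lemma}

\begin{proof}
All entries of $c$ and $w$ lie in $[\beta,1]$, so the ratio of any two of them is at least $\beta$. Hence $(c,0)\prec\zeta$ and $(0,w)\prec\zeta$, and therefore $\Theta^\top d\prec d\prec\zeta$. Likewise $(W_0)_{ji}\ge\beta(W_0)_{ij}$, so $J:=\Theta^\top W_0\Theta$ satisfies $J_{ji}\ge\beta J_{ij}$. For $k<N$ we obtain
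\[
\sum_{i\le k}(L_\Theta\zeta)_i=\sum_{i\le k<j}(J_{ij}\zeta_j-J_{ji}\zeta_i)+\eta\sum_{i\le k}(\Theta^\top d-\zeta)_i\le0 .
\]
For small $\tau>0$, uniformly in $\Theta$, the vector $(I+\tau L_\Theta)\zeta$ is a probability vector whose first $N-1$ entries are its largest, in decreasing order. So it is majorised by $\zeta$. By permutation symmetry and convexity, every $I+\tau\langle L_\Theta\rangle$ preserves $\{x\,|\,x\prec\zeta\}$. Euler approximation shows that relaxed trajectories preserve this set too.
\end{proof}

The third lemma concerns the light half. Define
\[
\mu:=\one^\top x^-,\qquad \psi:=\frac{1-\theta-\mu}{1-2\theta},\qquad \phi:=\frac{x_n-\beta\mu}{\beta\theta},\qquad
s:=\frac1N\sum_{j\le N<i}\Theta_{ij}\in[0,1].
\]
Thus $s=0$ if $\Theta$ preserves the two sectors, and $s=1$ if it exchanges them. By \eqref{eq:light},
\begin{equation}\label{eq:targetclock}
\psi=e^{-\eta t_*}\quad\text{and}\quad\phi=e^{-(1+\eta)t_*}\qquad\text{at every }\iota(z).
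\end{equation}

\begin{lemma}\label{lem:clock}
For small $\theta$ there are $k_1,k_2>0$ such that the following holds for all small $\eta$. Let $x\in\RS$ have its $N$ smallest entries in $x^-$, and let $\mu\le2\theta$. Then the derivatives in the direction $L_\Theta x$ satisfy
\begin{align}
\dot\psi&\le\eta(1-s-\psi)-k_1s(1-s),\label{eq:psi}\\
\dot\phi&\ge(1+\eta)(1-s-\phi)-k_2s(1-s)\qquad\text{if also }\mu\ge\theta.\label{eq:phi}
\end{align}
\end{lemma}

\begin{proof}
For $s=0$, the bounds $P_{ij},w_i\ge2\beta$ give
\[
\dot\mu=\eta(\theta-\mu),\qquad \dot x_n\ge2\beta(\mu+\eta\theta)-(1+\eta)x_n .
\]
Hence $\dot\psi=\eta(1-\psi)$ and $\dot\phi\ge\mu/\theta+\eta-(1+\eta)\phi$. For $s=1$, the bound $c_i\ge\beta$ gives
\[
\dot\mu=\eta(1-\theta-\mu),\qquad \dot x_n\ge\beta\big(\mu+\eta(1-\theta)\big)-(1+\eta)x_n .
\]
Hence $\dot\psi=-\eta\psi$ and $\dot\phi\ge-(1+\eta)\phi$. So both claims hold for $s\in\{0,1\}$, the first with equality.

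On permutations, $s$ takes values in $\frac1N\mathbb Z$. Birkhoff's theorem therefore shows that every $\Theta$ is within $O(s(1-s))$ of a doubly stochastic matrix with $s\in\{0,1\}$. Lipschitz continuity in $\Theta$, which is uniform for $\eta\le1$, now gives \eqref{eq:phi}. It also shows that the terms of $\dot\psi$ proportional to $\eta$ add up to $\eta(1-s-\psi)+O(\eta s(1-s))$.

It remains to bound the contribution of $J=\Theta^\top W_0\Theta$ to $\dot\mu$. By Lemma~\ref{lem:rough}, $x_i\ge\zeta_N-2\theta$ for $i\le N$, whereas $x_j\le2\theta$ for $j>N$. So, for small $\theta$,
\[
\sum_{i\le N<j}(J_{ji}x_i-J_{ij}x_j)\ \ge\ \Big(\zeta_N-2\theta-\frac{2\theta}\beta\Big)\sum_{i\le N<j}J_{ji}\ \ge\ \zeta_N\beta N^2s(1-s).
\]
For the last step, note that $\Theta$ sends weight $N(1-s)$ from the first $N$ columns and $Ns$ from the last $N$ columns into the first sector, and the reverse into the second. Within each sector all entries of $W_0$ are at least $\beta$, so the last sum is at least $2\beta N^2s(1-s)$. For small $\eta$ this contribution dominates the error term, which proves \eqref{eq:psi}.
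\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}, (iv)$\Rightarrow$(i)]
Put $\kappa:=1+1/\eta$. We may assume $\theta<\beta/2$, $\eta\le\theta^2/2$, $\kappa k_1\ge2k_2$, $e^{t_*}\le2$, and $\chi\le2$ on $[0,t_*]$.

Order the indices so that $d$ is non-increasing. Then the first sector comes first and ends with the index $N$, the index $n$ comes last, and $g$ is non-increasing. Let $\bar x:=\iota(z)$ satisfy (iv). Lemma~\ref{lem:history} gives an ordered relaxed trajectory $x:(-\infty,t_*]\to\RS$ with $\bar x\prec x(t_*)$. In particular,
\begin{equation}\label{eq:end}
\mu(t_*)\le\bar\mu(t_*),\qquad x_n(t_*)\le\bar x_n .
\end{equation}

\emph{Step 1: At all times $\psi\le1$ and $F:=\kappa(\psi-1)-(\phi-1)\le0$.}
Where $\psi>1$ we have $\mu<\theta$, and \eqref{eq:psi} gives $\dot\psi\le-\eta(\psi-1)$. Then $\psi$ would be unbounded in the past, which is impossible. So $\psi\le1$, that is, $\mu\ge\theta$.

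Where $F>0$ we have $\kappa(1-\psi)<1-\phi\le2/\theta$. Hence $1-\psi\le\theta$ and $\mu\le2\theta$. Lemma~\ref{lem:clock} then gives
\[
\dot F\le(1+\eta)(\phi-\psi)=(1+\eta)\big((\kappa-1)(\psi-1)-F\big)\le-(1+\eta)F .
\]
This again contradicts boundedness in the past.

\emph{Step 2: The sectors are exchanged throughout $[0,t_*]$.}
Speeds are bounded, so \eqref{eq:end} gives $\mu\le2\theta$ on $[0,t_*]$ if $t_*$ is small. Put $G(t):=\kappa e^{\eta t}\psi-e^{(1+\eta)t}\phi$. By Lemma~\ref{lem:clock},
\[
\dot G\le-(1+\eta)e^{\eta t}(e^t-1)\langle1-s\rangle\le0\qquad\text{on }[0,t_*].
\]
Step 1 gives $G(0)\le\kappa-1$. On the other hand, $G(t_*)$ is a decreasing function of $\mu$ and of $x_n$, because $\kappa\ge2/\theta$. So \eqref{eq:targetclock} and \eqref{eq:end} give $G(t_*)\ge\kappa-1$.

Thus $s=1$ almost always on $[0,t_*]$, and $\dot\psi=-\eta\psi$ there. It follows that $\psi(0)=e^{\eta t_*}\psi(t_*)\ge1$. Hence $\psi(0)=1$, and $\mu=\bar\mu$ on $[0,t_*]$.

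\emph{Step 3: $X(0)\prec c$.}
The function $e^{\eta t}(1-\psi)$ is non-negative and vanishes at $0$. Near each of its zeros, \eqref{eq:psi} bounds its derivative from below by $\eta e^{\eta t}\langle s\rangle$. So it vanishes on $(-\infty,0]$, and $s=0$ almost always there. Consequently
\[
\dot x^+=(1+\eta)\big((1-\theta)\tilde c(t)-x^+\big)\qquad\text{for }t\le0,
\]
where $\tilde c(t)\prec c$. Integrating from $-\infty$ shows that $X(0)$ is an average of the vectors $\tilde c(t)$.

\emph{Step 4: The last heavy coordinate stays in place.}
Let $\bar X$ be the rescaled heavy half of $\bar x$, as given by \eqref{eq:solution}. The heavy halves of $\bar x$ and $x(t_*)$ have the same mass, and the latter consists of the $N$ largest entries of $x(t_*)$. Hence $\bar X\prec X(t_*)$, and in particular $X_N(t_*)\le\bar X_N=\beta+2\beta\int_0^{t_*}\chi$.

On $[0,t_*]$, let $\Theta_1$ be the lower left $N\times N$ block of $\Theta$. It is doubly stochastic by Step 2, and
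\[
\dot X=\Big\langle\Theta_1^\top\,\frac{e^{(1+\eta)t}}{1-\theta}\big(P\Theta_1x^++\eta\theta w\big)\Big\rangle .
\]
The vector to which $\Theta_1^\top$ is applied has last entry $2\beta\chi$, and all its other entries are strictly larger. So $\dot X_N\ge2\beta\chi$, with equality only if $\Theta_1e_N=e_N$ for each $\Theta$ in the average. Step 3 gives $X_N(0)\ge\beta$.

All these inequalities must therefore be equalities. Thus $\Theta_1=\Xi\oplus1$ almost always, and \eqref{eq:heavy} holds with doubly stochastic matrices $\Xi$. Moreover,
\begin{equation}\label{eq:twomaj}
X'(0)\prec c',\qquad \bar X'\prec X'(t_*).
\end{equation}

\emph{Step 5: The marked block stays intact.}
We first check that Lemma~\ref{lem:lock} applies. For $y=y_\lambda(z)$ the vector $\hat y-\hat y^\circ$ is orthogonal to $c'$, since $Y^\top Y$ is a multiple of $I$. Also $X(t_*)$ is ordered like $c$. So
\[
c^\top X(t_*)\ge c^\top\bar X=\|c\|^2+O(t_*),
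\]
uniformly in $z$ and $\lambda$. Furthermore $X(t)=X(0)+O(t_*)$ on $[0,t_*]$, and $\|X(0)\|\le\|c\|$ by Step 3. Hence $\|X(t)-c\|^2=O(t_*)$, and the lemma applies if $t_*$ is small.

By \eqref{eq:heavy},
\[
\frac{d}{dt}\big(e^{-\beta t}g^\top X'\big)=e^{-\beta t}\langle\Phi(\Xi)\rangle\le0 .
\]
The vectors $c'$ and $X'(t_*)$ are ordered like $g$. So \eqref{eq:solution} and \eqref{eq:twomaj} give
\[
\|g\|^2=e^{-\beta t_*}g^\top\bar X'\le e^{-\beta t_*}g^\top X'(t_*)\le g^\top X'(0)\le g^\top c'=\|g\|^2 .
\]
Equality in the middle inequality shows that $\Xi\in\mathcal G$ almost always.

Each marked entry of $g$ differs from all other entries of $g$. Hence all rearrangements of a given vector which maximise the inner product with $g$ have the same marked block. Equality in the two outer inequalities therefore shows that $X'(0)$ has the same marked block as $c'$, and that $X'(t_*)$ has the same marked block as $\bar X'$.

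\emph{Step 6: Reading off $z$.}
Let $X^f\otimes f$ be the $f$-component of the marked block of $X'$. Let $u_a(t)$ be $\beta\delta$ times the weight of $\mathcal G_{(a,1)}$ at time $t$. By Step 5 and \eqref{eq:heavy},
\[
\dot X^f=\sum\nolimits_au_aC_a^fX^f,\qquad X^f(0)=\delta Yy^\circ,\qquad X^f(t_*)=\delta Yy_\lambda(z).
\]
By \eqref{eq:intertwine}, $X^f=\delta Yy$, where $\dot y=\sum_au_aA_ay$ and $y(0)=y^\circ$. As $Y$ is injective, $y(t_*)=y_\lambda(z)$. Lemma~\ref{lem:bilinear}(a) gives $z\in K$.
\end{proof}

\subsection{The Converse and the Fixed Systems}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Let $(W,d)$ be any rational thermal model with $n\ge2$. Let $W_{\min}$ be the least positive entry of $W$, and $\|W\|_1$ its largest column sum. We first show that the system forgets its past at a computable rate.

Fix $1\le k<n$ and a doubly stochastic $\Theta$, and put $v=\Theta(e_1+\dots+e_k)\in[0,1]^n$. There are two distinct indices at which $v$ is, respectively, at least and at most its mean $k/n$. Along a path between them in the graph of $W$ there is a step $j\to i$ with $v_j\ge k/n\ge v_i$. Hence
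\[
\sum_{j\le k<i}(\Theta^\top W\Theta)_{ij}=(\one-v)^\top Wv\ge W_{\min}/n^2 .
\]
Along a decreasingly ordered relaxed trajectory, the tails $q_k=\sum_{i>k}x_i$, with $q_0=1$, therefore satisfy
\[
\dot q_k\ge\frac{W_{\min}}{n^3}\,q_{k-1}-\|W\|_1\,q_k .
\]
So, whatever the initial state and the controls, after contact time $1$ all eigenvalues are at least
\[
\varepsilon_1:=e^{-\|W\|_1}\,(W_{\min}/n^3)^{n-1}/(n-1)!\,.
\]
A traceless Hermitian matrix is a multiple of the difference of two orthogonal states. Hence every propagator with contact time $1$ contracts trace distances by the factor $1-n\varepsilon_1$. Every state reachable from $\rG$ is thus within $2(1-n\varepsilon_1)^l$ of one reachable in contact time at most $l$. The same holds for $\Lambda$.

For bounded contact time, pass to the interaction frame and use Euler steps of size $\tau$. Up to a final unitary and an error $O(\tau)$ with a computable constant, each reachable state has the form $\prod_j(I+\tau\mathcal L_j)\rG$. Here the $\mathcal L_j$ lie in the convex hull of the unitary conjugates of $-\hGA$. Conversely, by UC+S and Trotter's formula, every such product is within $O(\tau)$ of a reachable state. Finite nets of unitaries and weights now approximate $\RS$ to any accuracy. Using permutations in place of unitaries does the same for $\RL$.

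For either set $\mathcal R$ and any injective rational affine $\iota$, the function $z\mapsto\operatorname{dist}(\iota(z),\mathcal R)$ is computable and has a computable Lipschitz constant. Its zero set is therefore effectively closed, and it is compact. The reverse inclusion of classes is Theorem~\ref{thm:1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
(a) Apply Theorem~\ref{thm:1} to the effectively closed set
\[
K=\{0\}\cup\{2^{-j}\,|\,\text{the $j$-th Turing machine does not halt on empty input}\}.
\]
For the rational target $x=\iota(2^{-j})$, each of the three questions has a positive answer exactly if the $j$-th machine does not halt. Moreover, $K$ has infinitely many connected components, whereas a subset of $\R$ definable in an o-minimal structure has only finitely many.

(b) Enumerate all rational open boxes $\square_1,\square_2,\dots$ in $\R^m$. Let $K$ consist of the pairs $(z_0,z)$ such that $z_0$ lies in the middle-thirds Cantor set, $z\in[0,1]^m$, and $z\notin\square_j$ whenever the $j$-th digit of $z_0$, in its expansion with digits $0$ and $2$, is $2$. This set is compact and effectively closed. Its fibres over $z_0$ run through all compact subsets of $[0,1]^m$. Apply Theorem~\ref{thm:1} to $K$ and use the maps $\iota(z_0,\cdot)$.
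\end{proof}

\section{CONCLUSIONS}

For the zero-temperature baths of \cite{DES}, the closed reachable set is the whole state space. For rational thermal models at finite temperature, we have shown that compactness and effective closedness are the only restrictions on its rational cross-sections. This holds from the Gibbs state, for the toy model and for the full quantum system alike. Reachable sets can always be approximated numerically, but for some fixed systems exact membership in their closure cannot be decided.

Explicit descriptions of reachable sets must therefore use more about the bath than detailed balance. Our baths have many levels, some of them degenerate, and they couple every pair of levels. The results do not decide whether reachability is decidable for the ladder baths of \cite{DES}, and we have not tried to minimise the number of levels. Both are natural next questions.

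\end{document}
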